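# The price of unbiased codewords on asymmetric channels with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly wired LDPC codes cannot operate above the information rate $I_u$ of independent unbiased inputs. We determine, up to logarithmic factors, how far the capacity $C$ can lie above $I_u$ for binary-input channels modulated by a two-state Markov chain that is independent of the input. At fixed memory $\mu\in(-1,1)$ the worst case is $I_u\approx C^{\gamma(\mu)}$, with an explicit exponent. It equals 1 for $\mu\le0$, exceeds 1 for every $\mu>0$, and tends to $3/2$ as $\mu\to1$. Thus any persistent memory allows $I_u/C\to0$ at low capacity, whereas memoryless channels always have $I_u/C\ge0.942$. If the number of states is unrestricted, $I_u$ can be arbitrarily small while $C>0.279$ bits.

## Introduction

Noise in radio links and storage devices often comes in bursts, and it need not treat the two input symbols alike. Both features are captured by a finite-state Markov channel (FSMC), in which a hidden Markov chain selects the noise law at each time step. The standard example is the Gilbert–Elliott channel. Its two states are symmetric, and independent unbiased inputs achieve its capacity [1, 2].

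Decoding thresholds of low-density parity-check (LDPC) codes on that channel were computed in [3]. Neri and Skantzos [4] extended density evolution to a six-parameter family of two-state channels with asymmetric states. One may try to improve their thresholds with better degree distributions or better decoders. However, a randomly wired code looks to the channel like a sequence of fair coins. Such improvements therefore stop at the uniform-input rate $I_u$, a ceiling familiar from coset codes on intersymbol-interference channels [5]. The same rate is the target of recent coding theorems for channels with memory [6]. This leaves the question of how much lies between $I_u$ and the capacity $C$.

Without memory, very little does. Majani and Rumsey [7] proved that every binary-input memoryless channel has $I_u\ge\frac12e\ln2\cdot C\approx0.942\,C$, and Shulman and Feder [8] showed that the loss is at most about $0.011$ bits. With memory, correlated inputs are known to help in particular models, such as intersymbol interference at high noise [9] and non-coherent Gaussian fading, where one holds the amplitude constant over long blocks [10]. We know of no earlier worst-case comparison of $I_u$ and $C$ for FSMCs.

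Our approach treats the channel states as a one-dimensional spin chain in a random field whose law is set by the input. When one state is rare, its posterior probability is a sum of products of random factors and has a power-law tail. This is the mechanism of Kesten [11] and of Derrida and Hilhorst [12], although we use none of their results. On an asymmetric channel the input can change the exponent of the tail, and we find the largest possible change.

In this letter we prove that every binary-input two-state FSMC of memory $\mu$ has $C\le I_u^{1/\gamma(\mu)}$, up to a power of $\ln(e/I_u)$ and a constant depending only on $\mu$. For each $\mu>0$ we construct channels in the family of [4] that attain this exponent. We also show that no such inequality survives if the number of states is unrestricted.

## Definitions

The input is $X_t\in\{-1,1\}$, and the output $Y_t$ lies in an arbitrary finite set. The states $S_t\in\{0,1\}$ form a stationary Markov chain, independent of the input and hidden from both terminals, with transition matrix

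$$T=\begin{pmatrix}1-b&b\\ g&1-g\end{pmatrix},\qquad b,g>0 .$$

As in [4], the memory is $\mu=1-b-g$, and we assume $|\mu|<1$. It is *persistent* if $\mu>0$ and *oscillatory* if $\mu<0$. The stationary law is $(\pi_0,\pi_1)=(1-a,a)$ with $a=b/(1-\mu)$. Given states and inputs, the outputs are independent with laws $W_{S_t}(\cdot|X_t)$.

We write $P_x$ for the output law of an input word $x$, and $U$ for a word of independent unbiased symbols. In nats,

$$C=\lim_{M\to\infty}\frac1M\max_{X}I(X_1^M;Y_1^M),\qquad I_u=\lim_{M\to\infty}\frac1M I(U_1^M;Y_1^M).$$

Mutual information is superadditive over independent input blocks. Hence, for every $L$ and every input law,

$$L\,C\ge I(X_1^L;Y_1^L),\qquad L\,I_u\ge I(U_1^L;Y_1^L).\tag{1}$$

We recall why $I_u$ limits randomly wired codes. Let $X$ be the transmitted word, with both code and message random. Suppose that $X$ is exchangeable and that its magnetisation tends to zero in probability. This holds for random cosets, and for regular LDPC ensembles by Gallager's weight enumerator [13]. Then $X$ can be coupled to $U$ with $o(M)$ expected disagreements, so

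$$I(X;Y\,|\,\text{code})\le H(Y)-H(Y|X)=MI_u+o(M).$$

By Fano's inequality, no decoder is reliable at a rate above $I_u$.

For $0<\mu<1$ we define

$$F_*=\frac{2}{\mu^2}-1,\qquad \gamma(\mu)=2-\frac{\ln\mu^{-2}}{\ln F_*},\tag{2}$$

and for $\mu\le0$ we set $\gamma(\mu)=1$. Since $\mu^{-2}<F_*<\mu^{-4}$, persistent memory has $1<\gamma<3/2$.

Besides the relative entropy $D$, we use the Hellinger metric $d$ and the triangular discrimination $\Delta$:

$$d(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2,\qquad \Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.$$

The function $d^2$ is jointly convex and subadditive over products. Neither $d$ nor $\Delta$ increases when observations are discarded or merged. We also need the standard bounds (see [14] for the last one)

$$d^2\le\Delta\le2d^2,\qquad d^2\le D(P\|Q)\le\big(2+\ln\max(P/Q)\big)\,d^2.\tag{3}$$

## Comparison Inequalities

Throughout this section $\mu\neq0$, and $n\ge2$ is a window length. We write $f\lesssim f'$ if $f\le Kn^kf'$, where $K$ depends only on $\mu$ and $k$ is an absolute constant. Eventually $n$ will be of order $\ln(e/I_u)$.

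We first show that the distant past can be ignored, uniformly in the noise levels.

**Lemma 1.** *For every fixed input word and every $t>n$,*

$$I(Y_t;Y_1^{t-n}\,|\,Y_{t-n+1}^{t-1})\le|\mu|^{n/3}.$$

*Proof.* By the Markov property, the left side is at most $I(S_{t-n};S_t\,|\,Y_{t-n+1}^{t-1})$. For a value $y$ of the intermediate outputs, consider the $2\times2$ matrix $N_y(s,s')=\mathbb P(S_{t-n}=s,\,y,\,S_t=s')$. It is a product of $n$ copies of $T$ and of diagonal matrices, so

$$\det N_y=a(1-a)\,\mu^n\prod_iW_0(y_i|x_i)W_1(y_i|x_i).$$

The covariance of the two states given $y$ is $\theta_y=\det N_y/\mathbb P(y)^2$. By Cauchy–Schwarz at each site,

$$\mathbb E|\theta_Y|^{1/2}=\sum_y|\det N_y|^{1/2}\le\tfrac12|\mu|^{n/2}.$$

Two $\{0,1\}$-valued variables with variances $v,v'$ and covariance $\theta$ have $|\theta|\le v'$. Their mutual information thus satisfies $I\le\chi^2=\theta^2/(vv')\le|\theta|/v$. It is also at most the entropy of the first variable, which is at most $2\ln2\,\sqrt v\le\sqrt{2v}$. Hence $I^3\le2|\theta|$, and Jensen's inequality gives the claim. ∎

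For an input word $x$ on the sites $-n,\dots,n$, let $J(x)=\Delta(P_x,P_{x'})$, where $x'$ is $x$ with its central symbol flipped. The largest value of $J$ controls $C$, and its mean is controlled by $I_u$.

**Lemma 2.** *We have $C\lesssim|\mu|^{n/3}+\max_xJ(x)$ and $\mathbb EJ(U)\lesssim I_u$.*

*Proof.* Let $Q$ be the law of $n$ outputs under unbiased inputs. We use the usual dual bound $I(X;Y)\le\max_xD(P_x\|\tilde Q)$ with

$$\tilde Q(y_1^M)=Q(y_1^n)\prod_{t>n}Q(y_t|y_{t-n+1}^{t-1}).$$

By the chain rule and Lemma 1, each $t>n$ contributes at most $|\mu|^{n/3}+\max_{x\in\{\pm1\}^n}D(P_x\|Q)$.

Since $P_x\le2^nQ$, (3) and convexity give $D(P_x\|Q)\lesssim\max_{\tilde x}d(P_x,P_{\tilde x})^2$. The words $x$ and $\tilde x$ are joined by at most $n$ flips, and a window of radius $n$ about the flipped site covers the whole word. The triangle inequality gives $d(P_x,P_{\tilde x})^2\le n^2\max J$, which proves the first claim.

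For the second, let $Q$ be the output law on $2n+1$ sites. By (1), (3) and the triangle inequality,

$$(2n+1)I_u\ge\mathbb E\,d(P_U,Q)^2\ge\tfrac14\,\mathbb E\,d(P_U,P_{U'})^2\ge\tfrac18\,\mathbb EJ(U).\qquad∎$$

It remains to compare $\max J$ with $\mathbb EJ(U)$. The surrounding inputs matter only through what their outputs reveal about $S_0$, and we begin with the outputs on one side.

Renaming the states if necessary, we take $b\le g$ when $\mu>0$ and $b\ge g$ when $\mu<0$. Then

$$\min(g,1-g)\ge c:=\min\{|\mu|,(1-|\mu|)/2\}.$$

The next two lemmas compare continuous functions of $W$, with constants independent of $W$. We may therefore assume that all $W_s(y|x)$ are positive.

For two laws $P_1,P_0$ and $0<q\le1$, define

$$\Phi_q(P_1,P_0)=q^2\sum\frac{(P_1-P_0)^2}{P_0+qP_1}=q^2\max_f\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\mathbb E_0f^2+q\,\mathbb E_1f^2}.\tag{4}$$

The second form follows from Cauchy–Schwarz. It shows that discarding observations cannot increase $\Phi_q$. The first form gives $\Phi_q\le2q$.

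For $x\in\{\pm1\}^n$, let $R_s$ be the law of $Y_1^n$ given $S_0=s$, and put

$$\phi_x(q)=\Phi_q(R_1,R_0),\qquad\bar\phi(q)=\mathbb E\,\phi_U(q).$$

Note that $\bar\phi$ is itself the value of $\Phi_q$ when the pair $(U,Y)$ is observed.

**Lemma 3.** *For all $x$ and all $e^{-n}\le q\le1$, we have $\phi_x(q)\lesssim\bar\phi(q)^{1/\gamma}$.*

*Proof.* Let $h=\max_{x_1}d\big(W_0(\cdot|x_1),W_1(\cdot|x_1)\big)^2$. For a fixed input on at most $n$ sites, any two mixtures of state paths give output laws with $d^2\le nh$, and hence $\Delta\le2nh$.

Abbreviate $W_s=W_s(y_1|x_1)$, and let $R_s'$ be the law of $Y_2^n$ given $S_1=s$. Then

$$R_0=(1-b)W_0R_0'+bW_1R_1',\qquad R_1=gW_0R_0'+(1-g)W_1R_1'.\tag{5}$$

Thus $R_1\ge cR_0$, and likewise $R_1'\ge cR_0'$. Set $w=(1-b+qg)W_0+(b+q(1-g))W_1\le2(W_0+W_1)$. Keeping only the first site, we obtain for either value of $x_1$

$$\bar\phi(q)\ge\frac{q^2\mu^2}{2}\sum_{y_1}\frac{(W_1-W_0)^2}{w},\qquad\text{and so}\qquad\bar\phi(q)\gtrsim q^2h.\tag{6}$$

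Since $\bar\phi\le2$, anything that is $\lesssim\bar\phi$ is also $\lesssim\bar\phi^{1/\gamma}$.

*Step 1: no rare state.* Suppose $b\ge|\mu|/n$. This covers all $\mu<0$, for which $b=1+|\mu|-g\ge|\mu|$. By (5),

$$R_1-R_0=\mu(W_1-W_0)R_0'+\mu W_1(R_1'-R_0').$$

The denominator $R_0+qR_1$ is at least $cwR_0'$, and also at least $\frac12bcW_1(R_0'+R_1')$. Using one bound for each term, together with (6),

$$\phi_x(q)\le\frac4c\,\bar\phi(q)+\frac{4q^2}{bc}\,\Delta(R_1',R_0')\lesssim\bar\phi(q).$$

From now on $\mu>0$ and $b<\mu/n$. Then $(1-b)^n\ge\frac14$, and $\mu^L\le(1-g)^L\le e\mu^L$ for $L\le n$.

*Step 2: reduction to one burst.* Put

$$\ell_i=\frac{W_1(y_i|x_i)}{W_0(y_i|x_i)},\qquad Z_L=\mu^L\ell_1\cdots\ell_L,\qquad\lambda=\min(1/q,1/b).$$

Let $\mathbb P_*^x$ be the output law with the state frozen at 1. On $\{Z_L\ge2\}$ the product of the $\ell_i$ is at least 2, so

$$\mathbb P_*^x(Z_L\ge2)\le(1-2^{-1/2})^{-2}\,nh\le12nh.\tag{7}$$

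Split $R_1=\sum_{L=0}^nR_{1,L}$ according to the length $L$ of the initial run of 1's in $S_1,\dots,S_n$. Compare $R_{1,L}$ with the part of $R_0$ in which the chain stays at 0 up to time $\min(L+1,n)$. The outputs after time $L$ have the same law in both, so $R_{1,L}/R_0\le4eZ_L\le11Z_L$.

Let $\Lambda=R_1/R_0$, which is at most $1/b$ by (5). Outputs with $\Lambda\le22(n+1)$ contribute $\lesssim q^2\Delta(R_1,R_0)\lesssim q^2h$ to $\phi_x$. Any other output contributes at most $q^2R_1\min(\Lambda,\lambda)$. If $R_{1,L}$ is its largest component, then $R_1\le(n+1)R_{1,L}$ and $\Lambda\le11(n+1)Z_L$, which forces $Z_L\ge2$. Therefore

$$\phi_x(q)\lesssim q^2h+\max_{1\le L\le n}q^2\mu^L\,\mathbb E_*^x\big[\min(Z_L,\lambda);\,Z_L\ge2\big].$$

We write the expectation as an integral of tail probabilities and use (7) and $\ln\lambda\le n$:

$$\phi_x(q)\lesssim q^2h+\max_{1\le L\le n}\ \sup_{2\le z\le\lambda}\ q^2\mu^Lz\,\mathbb P_*^x(Z_L\ge z).\tag{8}$$

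An empty supremum counts as zero, and the first term is covered by (6). Fix $L$ and $z$ in the second. Put $\alpha=\mathbb P_*^x(Z_L\ge z)$, and define $F>1$ by $z=(\mu F)^L$. The quantity to be bounded is $q^2\alpha(\mu^2F)^L$.

*Step 3: what unbiased inputs see of the burst.* We claim that

$$\bar\phi(q)\gtrsim q^2\alpha\,\max\Big\{1,\ \mu^2\,\frac{1+F}{2}\Big\}^L.\tag{9}$$

The bound $\bar\phi\gtrsim q^2\alpha$ follows from (6) and (7). For the other bound, choose $j$ with $\binom LjF^j\ge(1+F)^L/(L+1)$, and put $z'=\frac12\mu^LF^j\le z$. Then

$$\Big(\mu^2\,\frac{1+F}2\Big)^L\le2(L+1)\,\mu^Lz'\binom Lj2^{-L}.\tag{10}$$

If $z'\le6n/\mu$, the right side is $\lesssim1$ and (9) follows. So assume that $z'':=\mu z'/(3n)>2$.

Draw outputs from $\mathbb P_*^x$ and draw $U$ independently. Keep the outputs on $\sigma=\{i\le L:U_i=x_i\}$, and redraw the others in state 1 with input $U_i$. This produces $\mathbb P_*^U$, the joint law of unbiased inputs and their outputs in state 1. Consider the following events in turn.

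- We have $\ell_1\cdots\ell_L\ge F^L$ before redrawing, and $|\sigma|=j$. This has probability $\alpha\binom Lj2^{-L}$.
- Given such outputs and $|\sigma|=j$, we have $\prod_{i\in\sigma}\ell_i\ge F^j$ with probability at least $1/L$. Indeed, as in Katona's cycle method [15], $\sigma$ is a random arc of length $j$ in a random cyclic order. The sums of $\ln\ell_i$ over the $L$ arcs average at least $j\ln F$, so some arc reaches this value.
- The redrawn ratios have product at least $\frac12$. This has conditional probability at least $\frac12$, because the reciprocal of the product has mean 1.

Together they give

$$\mathbb P_*^U(Z_L\ge z')\ge\frac{\alpha}{2L}\binom Lj2^{-L}.\tag{11}$$

We now pass from $Z_L$ to a likelihood ratio of the true chain. Let $\Lambda_i$ be the likelihood ratio of $(U,Y)_{i+1}^L$ for $S_i=1$ against $S_i=0$, with $\Lambda_L=1$. With $v_i=\ell_i\Lambda_i$, recursion (5) reads

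$$\Lambda_{i-1}=\frac{g+(1-g)v_i}{1-b+bv_i}\ge\frac{\mu v_i}{1+bv_i}.$$

If $bv_i\le1/n$ for all $i$, then $\Lambda_0\ge Z_L/e$. Otherwise some $\Lambda_{i-1}\ge\mu/((n+1)b)\ge z''$, since $z'\le1/b$. In both cases $Z_L\ge z'$ implies $\Lambda_i\ge z''$ for some $0\le i<L$.

Given $S_i=1$, the chain stays at 1 until time $L$ with probability at least $\mu^L$. Hence for some $i$,

$$\mathbb P(\Lambda_i\ge z''\,|\,S_i=1)\ge\frac{\mu^L}{L}\,\mathbb P_*^U(Z_L\ge z').$$

Since $2\le z''\le1/q$, stationarity and (4) give

$$\bar\phi(q)\ge q^2\,\mathbb E\Big[\frac{(\Lambda_i-1)^2}{\Lambda_i(1+q\Lambda_i)}\,\Big|\,S_i=1\Big]\ge\frac{q^2z''}{8}\,\mathbb P(\Lambda_i\ge z''\,|\,S_i=1).$$

With (10) and (11), this proves (9).

*Step 4: the exponent.* Since $\alpha\le1$ and $q\le1/z=(\mu F)^{-L}$,

$$\big[q^2\alpha(\mu^2F)^L\big]^\gamma\le q^2\alpha\,\big(\mu^2F^{2-\gamma}\big)^L.$$

By (2), $F_*^{2-\gamma}=\mu^{-2}=(1+F_*)/2$. If $F\le F_*$, then $\mu^2F^{2-\gamma}\le1$. If $F\ge F_*$, then $F^{2-\gamma}\le(1+F)/2$, because this concave function and this line meet at $1$ and at $F_*$. In either case the right side is $\lesssim\bar\phi(q)$ by (9). Substituting in (8) completes the proof. ∎

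Joining the two sides costs nothing in the exponent.

**Lemma 4.** *We have $\max_xJ(x)\lesssim e^{-n}+\big(\mathbb EJ(U)\big)^{1/\gamma}$.*

*Proof.* Let $A_s$ be the law of the $2n$ non-central outputs given $S_0=s$. A stationary two-state chain is reversible, so $A_s$ is a product of two laws of type $R_s$. Call their input words $x^+,x^-$ and their likelihood ratios $\Lambda,\Lambda'\ge c$. Put $\psi_x(q)=\Phi_q(A_1,A_0)$ and $\bar\psi=\mathbb E\psi_U$.

First we show that

$$\bar\psi(q)\ge\bar\phi(q),\qquad\bar\psi(qq')\ge\tfrac19\,\bar\phi(q)\,\bar\phi(q').\tag{12}$$

The first bound discards one side. For the second, take maximisers $f,f'$ in (4) for $\bar\phi(q)$ and $\bar\phi(q')$, and subtract their $\mathbb E_0$-means. This preserves the numerators and at most triples the denominators. Now use the product $ff'$ as a test function.

Next let $e^{-n}\le q\le1$ and $q_j=q^{j/n}$. For any $\Lambda,\Lambda'\ge c$, some $j\in\{0,\dots,n\}$ satisfies

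$$q_j\Lambda+q_{n-j}\Lambda'\le e+2q\Lambda\Lambda'/c .$$

Take $j=0$ if $\Lambda<1$, take $j=n$ if $\Lambda>1/q$, and otherwise choose $j$ with $1\le q_j\Lambda\le e$. For this $j$,

$$(1+q_j\Lambda)(1+q_{n-j}\Lambda')\lesssim1+q\Lambda\Lambda'.$$

Moreover $1+q\Lambda\Lambda'$ is at least $c(1+q\Lambda)$ and at least $c(1+q\Lambda')$. Inserting

$$\Lambda\Lambda'-1=(\Lambda-1)+(\Lambda'-1)+(\Lambda-1)(\Lambda'-1)$$

in (4), and then using Lemma 3 and (12), we find

$$\psi_x(q)\lesssim\phi_{x^+}(q)+\phi_{x^-}(q)+\sum_{j=0}^n\phi_{x^+}(q_j)\,\phi_{x^-}(q_{n-j})\lesssim\bar\psi(q)^{1/\gamma}.\tag{13}$$

Give the event $S_0=1$ an arbitrary prior probability $p$. Its posterior probability after the $2n$ outputs has variance

$$V_x(p)=p^2(1-p)^2\sum\frac{(A_1-A_0)^2}{(1-p)A_0+pA_1}.$$

For $p\le\frac12$ this equals $(1-p)^3\psi_x(q)$ with $q=p/(1-p)$, and it is at most $2e^{-n}$ if $q<e^{-n}$. For $p>\frac12$ it lies between two multiples of $(1-p)^2\psi_x(1)$ that depend only on $\mu$, because $A_1\ge c^2A_0$. So (13) yields, for every $p$,

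$$V_x(p)\lesssim e^{-n}+\big(\mathbb EV_U(p)\big)^{1/\gamma}.\tag{14}$$

Finally, for each central output $y_0$ write $W_s(y_0|x_0)=m_s(1+x_0\delta_s)$ with $|\delta_s|\le1$. Let $m=\pi_0m_0+\pi_1m_1$ and $p=\pi_1m_1/m$. These numbers depend on $y_0$ but not on $x$, and $\sum_{y_0}m=1$. Then

$$J(x)=2\sum_{y_0}m\sum\frac{\big((1-p)\delta_0A_0+p\delta_1A_1\big)^2}{(1-p)A_0+pA_1}.$$

The inner sum is the second moment of the posterior mean of $\delta_{S_0}$. Hence

$$J(x)=2\sum_{y_0}m\Big[\big((1-p)\delta_0+p\delta_1\big)^2+(\delta_1-\delta_0)^2\,V_x(p)\Big].$$

The lemma follows from (14), the bound $|\delta_s|\le1$, and Jensen's inequality for the power $1/\gamma$. ∎

## Results

The lemmas limit what any code can gain over unbiased inputs.

**Theorem 1.** *There is an absolute constant $k$, and for each $\mu\in(-1,1)$ a constant $K_\mu$, such that every binary-input two-state FSMC with memory $\mu$ and any finite output alphabet satisfies*

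$$C\le K_\mu\,I_u^{1/\gamma(\mu)}\,\ln^k(e/I_u).$$

*If $I_u=0$, then $C=0$.*

*Proof.* For $\mu=0$ the channel is memoryless, and $I_u\ge\frac12e\ln2\cdot C$ by [7]. Otherwise Lemmas 2 and 4 give, for every $n\ge2$,

$$C\lesssim|\mu|^{n/3}+e^{-n}+I_u^{1/\gamma}.$$

Take $n=\big\lceil\big(3+3/\ln|\mu|^{-1}\big)\ln(e/I_u)\big\rceil$, so that each of the first two terms is at most $I_u$. If $I_u=0$, let $n\to\infty$. ∎

For $\mu\le0$ the exponent 1 is optimal, since $C\ge I_u$. For $\mu>0$ consider the channel with outputs $\pm1$ and

$$W_1(+|+)=1,\qquad W_1(+|-)=W_0(+|+)=W_0(+|-)=1/F_*,\qquad g=1-\mu-b.\tag{15}$$

State 0 ignores the input, and state 1 is a Z-channel. In the notation of [4], this is $p_G=p_B=1/F_*$, $q_G=0$, $q_B=1-1/F_*$, with a good-to-bad ratio that vanishes as our $b\to0$.

**Theorem 2.** *Fix $0<\mu<1$. There is a constant $K$, depending only on $\mu$, such that for all sufficiently small $b>0$ the channel (15) has*

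$$I_u\le K\,b^2\ln(1/b),\qquad C\ge\frac{b^{2/\gamma(\mu)}}{K\ln(1/b)}.$$

*Hence $I_u/C\to0$ as $b\to0$, and $\gamma(\mu)$ in Theorem 1 cannot be replaced by any smaller number.*

*Proof.* Under unbiased inputs, let $r_t$ and $\hat r_t$ be the probabilities of $S_t=1$ given the inputs and outputs up to times $t-1$ and $t$ respectively. Both have mean $a$. Also $r_1=a$ and $r_{t+1}=b+\mu\hat r_t$.

If $U_t=-1$, then $\hat r_t=r_t$. If $U_t=+1$, the output is $+1$ with a conditional probability $\omega\ge1/F_*$. In that case $\hat r_t=r_t/\omega$, and otherwise $\hat r_t=0$. Therefore

$$\mathbb E\hat r_t^2\le\tfrac12(1+F_*)\,\mathbb Er_t^2=\mu^{-2}\,\mathbb Er_t^2.$$

It follows that $\mathbb Er_{t+1}^2\le\mathbb Er_t^2+b^2+2\mu ab$, and so $\mathbb Er_n^2\le3na^2$.

Let $\nu$ be the output law of state 0. The predictive law of $Y_n$ equals $\nu$ if $U_n=-1$. If $U_n=+1$, its $\chi^2$-divergence from $\nu$ is $(F_*-1)r_n^2$. We bound $I(U;Y)$ by $\mathbb ED(P_U\|\nu^{\otimes M})$ and apply the chain rule, Lemma 1 and $D\le\chi^2$:

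$$I_u\le\mu^{n/3}+\tfrac32(F_*-1)\,na^2.$$

The choice $n=\lceil6\ln(1/b)/\ln(1/\mu)\rceil$ gives the first bound.

For the second, note that $\mu F_*>1$, and let $L$ be the least integer with $b(\mu F_*)^L\ge2$. Send one of the two constant words of length $L$, each with probability $\frac12$, and call the output laws $P_\pm$. Consider the event that all $L$ outputs are $+1$. Under $P_-$ it has probability $F_*^{-L}$. Under $P_+$ its probability is at least

$$a(1-g)^{L-1}\ge b\mu^L\ge2F_*^{-L}.$$

By (1), (3) and the triangle inequality,

$$LC\ge\tfrac14\,d(P_+,P_-)^2\ge\tfrac14(\sqrt2-1)^2F_*^{-L}.$$

Finally, $L\le1+\ln(2/b)/\ln(\mu F_*)$, and $\ln F_*/\ln(\mu F_*)=2/\gamma$ by (2). Hence $F_*^{-L}\ge(b/2)^{2/\gamma}/F_*$. ∎

| $\mu$ | $\le0$ | 0.1 | 0.5 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|
| $\gamma(\mu)$ | 1 | 1.130 | 1.288 | 1.452 | 1.495 | $3/2$ |
| $1/F_*$ | – | 0.005 | 0.143 | 0.681 | 0.961 | 1 |

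*Table 1. The sharp exponent, and the crossover probability of the Z-state in the extremal channel (15). The thresholds tabulated in [4] are for $\mu=0.9$.*

The input used in Theorem 2 is an unbiased bit repeated at $L$ consecutive sites. Random linear coset codes achieve the uniform-input rate of an indecomposable finite-state channel (see [6, Remark 12]). The rate in Theorem 2 is therefore reached by such a code followed by repetition. In the small-world picture of [4], repetition amounts to parity checks of weight two that run along the chain of states. Checks aligned with the chain can thus beat every randomly wired unbiased ensemble by an unbounded factor.

By Theorem 1, with two states and fixed $\mu$ the ratio $I_u/C$ can vanish only together with $C$. This changes when the number of states may grow. The next construction gives the noise a codebook of its own, an idea borrowed from the decoding of interference [16].

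**Theorem 3.** *For every $\varepsilon>0$ there is an FSMC with binary input and output, whose finite state chain is irreducible, aperiodic and independent of the input, such that $I_u<\varepsilon$ and $C>0.279$ bits. The number of states depends on $\varepsilon$.*

*Proof.* We work in bits. Fix a small $\eta>0$. The binary entropy $h_2(0.11)=0.49991\ldots$ is below $\frac12$. By random coding, for large even $m$ there is a linear code of length $m$ and dimension $m/2$ with block error probability $o(1)$ on two channels at once: the binary symmetric channel with crossover $0.11$, and the erasure channel with erasure probability $\frac12-\eta$.

In each frame of $m$ slots our channel draws a fresh uniform codeword $\xi$. It outputs $\xi_i$ if $X_i=+1$, and a fair coin if $X_i=-1$. With $\sigma=\{i:X_i=+1\}$, a frame has

$$H(Y|X)=H(\xi_\sigma|\sigma)+m-\mathbb E|\sigma|.$$

A random set of density $\frac12+\eta$ determines $\xi$ with high probability. For unbiased inputs this gives $H(\xi_\sigma|\sigma)\ge m/2-\eta m-o(m)$. Hence $I(U;Y)\le\eta m+o(m)$.

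Now take independent inputs with $\mathbb P(X_i=-1)=0.22$. Then $Y$ is $\xi$ sent through the binary symmetric channel with crossover $0.11$. Fano's inequality gives $H(Y)=m/2+m\,h_2(0.11)-o(m)$, while $H(Y|X)\le m/2+0.22\,m$. Hence $I(X;Y)\ge0.2799\,m-o(m)$.

After each frame, insert with probability $\frac12$ one idle slot whose output is a fair coin. The state is then either "idle" or a pair (codeword, position), and the chain is irreducible and aperiodic. Revealing the frame boundaries makes the frames independent for the inputs above. It changes the mutual information by at most one bit per frame, up to a bounded initial term. Taking $\eta<\varepsilon/2$ and $m$ large finishes the proof. ∎

On these channels the rate $1/4$ of the $(3,4)$-regular code studied in [4] is below capacity, yet every randomly wired unbiased ensemble fails at all rates above $\varepsilon$.

## Conclusions

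Unbiased codewords lose nothing on the Gilbert–Elliott channel, and less than six per cent on asymmetric memoryless channels. When asymmetry and persistent memory occur together, as they do in the family of [4], such codewords can lose all but a vanishing fraction of the capacity. For two states at fixed memory the worst case is $I_u\approx C^{\gamma(\mu)}$, up to logarithmic factors, and it is attained by a Z-channel that opens in rare bursts. No better decoder can recover this loss, because it is set by the statistics of the codewords.

Our bounds determine the exponent but not the power of the logarithm, and the constant $K_\mu$ that we obtain is not uniform in $\mu$. In particular, we have not decided whether a fixed oscillatory memory guarantees a constant fraction of the capacity. The sharp exponent for a given number of states larger than two also remains open.
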